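# A SHORT PROOF OF THE DECOMPOSITION THEOREM FOR FRACTIONAL VERTEX PACKINGS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the Nemhauser–Trotter characterization of the extreme points of the fractional vertex packing polyhedron $\mathcal L_G$ of a finite simple graph. Record each tight edge constraint as an edge and each zero coordinate as a loop. A feasible point is then extreme exactly when every vertex lies on a closed walk of odd length. Half-integrality, the odd cycle condition and the decomposition all follow from this criterion, with no use of ranks or bases. We also include a brief derivation of the facet lifting theorem for graphs, and for finite independence systems whose singletons are independent.

## 1. Introduction

Let $G=(V,E)$ be a finite simple graph on $V=\{1,\dots,n\}$. Isolated vertices are allowed. For $S\subseteq V$, write $G_S$ for the subgraph induced by $S$. A *vertex packing* is a set of pairwise non-adjacent vertices. The convex hull $\mathcal B_G$ of the incidence vectors of vertex packings lies in the polyhedron

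$$\mathcal L_G=\{x\in\mathbf R^n:\ x_i+x_j\le 1\ \ (ij\in E),\quad x_j\ge 0\ \ (j\in V)\}.$$

Nemhauser and Trotter [6, Theorem 2.4] showed that the extreme points of $\mathcal L_G$ are the disjoint sums of one integer extreme point and any number of elementary fractional ones. Their proof has four stages. A perturbation shows that extreme points are half-integral.¹ The incidence matrix of a connected graph is shown to have full column rank exactly when the graph is not bipartite. The correspondence between extreme points and basic solutions then identifies the elementary extreme points. Finally the pieces are assembled.

The closest later work describes the bases of $\mathcal L_G$ by subgraphs whose components are rooted trees or contain a single cycle, which is odd [2, 3, 4]. This description also rests on basic solutions, and it distinguishes two ways of fixing a coordinate: by a path to a zero, or by an odd cycle.

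In Section 2 we read $x_j\ge0$ as $x_j+x_j\ge0$. Every constraint then bounds a sum of two coordinates, and a zero becomes an odd cycle of length one. The two ways of fixing a coordinate become the same, and one parity argument, starting from the definition of an extreme point, replaces the first three stages above. It needs no case distinction, no choice of basis and no prior knowledge of half-integrality. The ingredients are classical.² What we offer is the shorter route, which we have not found in print.

Sections 3 and 4 treat the other principal result of [6], the lifting of facets, which extends work of Padberg [7]. The argument there is standard polyhedral reasoning, and we claim no novelty for it.

> ¹ Half-integrality goes back to Balinski [1]. The perturbation proof in [6] is credited there to a referee.
>
> ² Loops and half-edges play this role in the theory of signed graphs [9], and Miné [5] encodes a bound on $x_j$ as a bound on $x_j+x_j$. Proposition 2.1 could also be deduced from the basic solution criterion and the rank formula for signed incidence matrices ([9]; see also [10, Theorem IV.1]). We use neither. Labelling vertices by the parity of walks is the textbook way to two-colour a graph without odd cycles.

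## 2. Extreme points of $\mathcal L_G$

A point $x\in\mathcal L_G$ is *extreme* if $x\pm d\in\mathcal L_G$ only for $d=0$. For $x\in\mathcal L_G$, let $H(x)$ be the graph on $V$ with

- an edge $ij$ for each $ij\in E$ such that $x_i+x_j=1$;
- a loop $jj$ for each $j\in V$ such that $x_j=0$.

Loops count as edges. Thus the edges $ij$ of $H(x)$, with $i=j$ permitted, are the constraints on sums $x_i+x_j$ that are tight at $x$. A walk may repeat vertices and edges, and traversing a loop is one step.

**Proposition 2.1.** *A point $x\in\mathcal L_G$ is extreme if and only if every vertex lies on a closed walk of odd length in $H(x)$.*

**Proof.** If: Let $x\pm d\in\mathcal L_G$. Then $d_i+d_j=0$ on every edge $ij$ of $H(x)$, since otherwise one of $x\pm d$ would violate that constraint. So $d$ changes sign at each step of a walk, and an odd closed walk through $v$ gives $d_v=-d_v$. Hence $d=0$.

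Only if: Suppose $v$ lies on no odd closed walk. Then any two walks from $v$ to the same vertex have the same parity. Put $d_j=(-1)^\ell$ if a walk of length $\ell$ leads from $v$ to $j$, and $d_j=0$ if no walk does. Then $d_v=1$, and $d_i+d_j=0$ on every edge of $H(x)$. The constraints tight at $x$ therefore stay tight at $x\pm\epsilon d$, and the others hold for small $\epsilon>0$. So $x$ is not extreme. ∎

The same walks give the values of the coordinates.

**Corollary 2.2** ([6, Proposition 2.1]). *An extreme point $x$ of $\mathcal L_G$ is binary on each component of $H(x)$ that has a loop, and equals $\frac12$ on every other component.*

**Proof.** A step along a non-loop edge replaces the value $t$ by $1-t$. Starting from a loop, where the value is $0$, we therefore meet only $0$ and $1$. In a component without loops, an odd closed walk through $v$ gives $x_v=1-x_v$. ∎

For non-empty $S\subseteq V$, let $x^S\in\mathcal L_G$ equal $\frac12$ on $S$ and $0$ elsewhere. We use two terms from [6]. The point $x^S$ is an *elementary fractional extreme point* if it is extreme and $G_S$ is connected. Two extreme points are *disjoint* if their sum belongs to $\mathcal L_G$.

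**Corollary 2.3** ([6, Proposition 2.3]). *If $G_S$ is connected, then $x^S$ is extreme if and only if $G_S$ contains an odd cycle.*

**Proof.** The graph $H(x^S)$ consists of $G_S$ and a loop at each vertex outside $S$. In a connected graph, every vertex lies on an odd closed walk exactly when there is an odd cycle. Apply Proposition 2.1. ∎

**Theorem 2.4** ([6, Theorem 2.4]). *The extreme points of $\mathcal L_G$ are exactly the sums $x=x^0+x^1+\dots+x^k$, $k\ge0$, in which*

(i) *$x^0$ is an extreme point with integer coordinates,*

(ii) *each of $x^1,\dots,x^k$ is an elementary fractional extreme point,*

(iii) *any two of the summands are disjoint.*

**Proof.** Let $x$ be extreme, and let $U$ be a union of components of $H(x)$. Setting the coordinates outside $U$ to zero preserves feasibility, keeps the edges of $H(x)$ inside $U$, and puts a loop on every other vertex. By Proposition 2.1 the resulting point $x|_U$ is extreme.

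Let $S_0$ be the union of the components that have loops, let $S_1,\dots,S_k$ be the other components, and put $x^a=x|_{S_a}$. These extreme points sum to $x$. Corollary 2.2 and the connectedness of $S_1,\dots,S_k$ give (i) and (ii). For $a\neq b$ we have $0\le x^a+x^b\le x$, which gives (iii).

Conversely, let $x$ be a sum of pairwise disjoint extreme points $x^a$. Suppose $x^a_v>0$, and let $K$ be the component of $v$ in $H(x^a)$. By Proposition 2.1, $K$ contains an odd closed walk through $v$. As $v$ has no loop, $K$ has more than one vertex, so each of its vertices is an end of an edge $ij\in E$ with $x^a_i+x^a_j=1$. For $b\ne a$, feasibility of $x^a+x^b$ now forces $x^b$ to vanish on $K$.

In particular, at most one summand is positive at any vertex. Each edge constraint thus involves at most two summands, so $x\in\mathcal L_G$. Moreover $x=x^a$ on $K$, so the odd closed walk through $v$ survives in $H(x)$. This covers every $v$ with $x_v>0$, and the remaining vertices have loops. By Proposition 2.1, $x$ is extreme. ∎

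The remark following Theorem 2.4 in [6] asserts that the decomposition is unique. This needs an additional condition.

**Example 2.5.** Let $G$ consist of two vertex-disjoint triangles $S$ and $T$ joined by one edge. Then $x^S$, $x^T$ and $x^V$ are all elementary, and $x^V=x^S+x^T$. So $x^V$ has two decompositions satisfying (i)–(iii).

Uniqueness up to order does hold if no edge of $G$ may join the supports of two different fractional summands. Since the supports do not overlap, $x^0$ must be the incidence vector of $\{j:x_j=1\}$, and the other supports must be the components of the subgraph induced by $\{j:x_j=\frac12\}$. This is the decomposition constructed above, because every edge between two coordinates equal to $\frac12$ is tight.

## 3. Facets of $\mathcal B_G$

We use one general fact [8, Section 8.4].

> **(F)** A full-dimensional polytope is the solution set of its facet inequalities. Every finite system of linear inequalities with that solution set contains a positive multiple of each facet inequality.

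The polytopes $\mathcal B_G$ and $\mathcal B_{G_S}$ are full-dimensional, since they contain the origin and the unit vectors of their spaces.

**Theorem 3.1** ([6, Theorem 3.1]). *Let $S\subseteq V$, and let*

$$\sum_{j\in S}\alpha_jx_j\le\alpha_0 \tag{1}$$

*define a facet of $\mathcal B_{G_S}$. Then coefficients $\alpha_j$, $j\in V\setminus S$, can be chosen so that $\sum_{j\in V}\alpha_jx_j\le\alpha_0$ defines a facet of $\mathcal B_G$.*

**Proof.** A convex combination of binary vectors vanishes outside $S$ exactly when every vector with positive weight does. Hence $\mathcal B_{G_S}$ is the section of $\mathcal B_G$ by the equations $x_j=0$, $j\notin S$. Deleting the terms with $j\notin S$ from the facet inequalities of $\mathcal B_G$ therefore leaves a system that describes $\mathcal B_{G_S}$. By (F), one of its members is a positive multiple of (1). Rescale the facet inequality from which it came. ∎

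All the new coefficients are obtained at once, with no induction and no construction of affinely independent packings. For a systematic study of simultaneous lifting, see Zemel [11].

## 4. Independence systems

Let $\mathcal I$ be a family of subsets of a finite set $I$ that is closed under taking subsets and contains every singleton.³ For $I'\subseteq I$, let $\mathcal I'$ consist of the members of $\mathcal I$ contained in $I'$. Write $\mathcal B$ and $\mathcal B'$ for the convex hulls of the incidence vectors of $\mathcal I$ and $\mathcal I'$, and put

$$N(I')=\{k\in I\setminus I':\ J\cup\{k\}\notin\mathcal I\text{ for some }J\in\mathcal I'\}.$$

**Theorem 4.1** ([6, Theorem 4.2]). *Every facet inequality $\sum_{j\in I'}\alpha_jx_j\le\alpha_0$ of $\mathcal B'$ extends to a facet inequality $\sum_{j\in I}\alpha_jx_j\le\alpha_0$ of $\mathcal B$. In any such extension, $\alpha_k=0$ for $k\notin I'\cup N(I')$.*

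**Proof.** Both polytopes are full-dimensional and $\mathcal B'$ is a coordinate section of $\mathcal B$, so the proof of Theorem 3.1 gives an extension. Call $J\in\mathcal I$ *tight* if $\sum_{j\in J}\alpha_j=\alpha_0$.

Let $k\notin I'$. The extended inequality has a non-zero coefficient in $I'$, so its facet does not lie in the hyperplane $x_k=0$. Some tight set therefore contains $k$, and deleting $k$ from it shows that $\alpha_k\ge0$. If also $k\notin N(I')$, take a tight $J\in\mathcal I'$. Then $J\cup\{k\}\in\mathcal I$, which gives $\alpha_k\le0$. ∎

The recursive formula of [6] follows as well. If $I\setminus I'=\{k\}$, then

$$\alpha_k=\alpha_0-\max\Big\{\sum_{j\in J}\alpha_j:\ J\in\mathcal I',\ J\cup\{k\}\in\mathcal I\Big\}.$$

Indeed, validity bounds $\alpha_k$ above by the right-hand side, and a tight set containing $k$ gives equality.

> ³ The condition on singletons makes $\mathcal B$ full-dimensional, as is implicit in [6], where facets have dimension $|I|-1$. If a facet is instead taken to be a face of codimension one in the polytope, the existence of an extension supported on $I'\cup N(I')$ needs no such condition. A dependent singleton contributes a coordinate that is identically zero and can be deleted.

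## References

[1] M.L. Balinski, "Integer programming: Methods, uses, computation", *Management Science* 12 (1965) 253–313.

[2] M. Campêlo and G. Cornuéjols, "Stable sets, corner polyhedra and the Chvátal closure", *Operations Research Letters* 37 (2009) 375–378.

[3] G. Cornuéjols, C. Michini and G. Nannicini, "How tight is the corner relaxation? Insights gained from the stable set problem", *Discrete Optimization* 9 (2012) 109–121.

[4] C. Michini and A. Sassano, "The Hirsch Conjecture for the fractional stable set polytope", *Mathematical Programming* 147 (2014) 309–330.

[5] A. Miné, "The octagon abstract domain", *Higher-Order and Symbolic Computation* 19 (2006) 31–100.

[6] G.L. Nemhauser and L.E. Trotter, Jr., "Properties of vertex packing and independence system polyhedra", *Mathematical Programming* 6 (1974) 48–61.

[7] M.W. Padberg, "On the facial structure of set packing polyhedra", *Mathematical Programming* 5 (1973) 199–215.

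[8] A. Schrijver, *Theory of linear and integer programming* (Wiley, Chichester, 1986).

[9] T. Zaslavsky, "Signed graphs", *Discrete Applied Mathematics* 4 (1982) 47–74.

[10] T. Zaslavsky, "Matrices in the theory of signed simple graphs", arXiv:1303.3083 (2013).

[11] E. Zemel, "Lifting the facets of zero-one polytopes", *Mathematical Programming* 15 (1978) 268–277.
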